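\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{step}{Step}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathsf{M}}

\title[Sharp limits to quasi-factorization]{Sharp limits to the quasi-factorization of the relative entropy by Petz recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If a state $\sigma_{ABC}$ has a product marginal on $AC$, the relative entropy with respect to $\sigma$ is at most the sum of the conditional relative entropies in $AB$ and in $BC$. Capel, Lucia and Pérez-García proved this with conditioning defined by a difference of entropies. With conditioning defined by the Petz recovery map they obtained a weaker estimate, for two disjoint regions, and asked for an improvement.

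We determine how far an improvement can go, for full-rank states in finite dimension. With overlap there is no uniform constant, even for three qubits: if $\sigma_{AC}$ is a product and $\sigma_A,\sigma_C\ge e^{-L}$, the worst-case constant is $(L-\log L)/(2\log2-1)+O(1)$ as $L\to\infty$. For the squared trace distance it has order $\log^2L$, and a state almost orthogonal to $\sigma$ can be recovered almost perfectly both from $A$ and from $C$. Without overlap, if $\sigma$ is within relative error $h<1$ of the product of its marginals, quasi-factorization holds with the factor $(1-h)/(1+h)$. No larger factor is valid for every number of parties.
\end{abstract}

\maketitle

\section{Introduction}

A modified log-Sobolev inequality guarantees that a dissipative many-body evolution reaches equilibrium quickly. A standard way to prove one is to split the relative entropy with respect to the fixed point into contributions from smaller regions. For classical spin systems this is done in \cite{cesi} and \cite{DPP} by a \textit{quasi-factorization} over two overlapping regions $AB$ and $BC$. The overlap matters because the error then involves only the correlations between the distant regions $A$ and $C$.

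In \cite{CLP}, Capel, Lucia and Pérez-García proposed two quantum versions of the contribution of a region $X$. The \textit{conditional relative entropy} $D_X(\rho\|\sigma)$ is the relative entropy lost when $X$ is discarded. The \textit{conditional relative entropy by expectations} $D_X^E(\rho\|\sigma)$ is the relative entropy between $\rho$ and the state that the Petz map of $\sigma$ rebuilds after $X$ is discarded. The two agree on classical states, and they have the same zeros. For the first one, \cite[Theorem 5]{CLP} states that
\begin{equation}\label{eq:CLP}
(1-2\|H(\sigma_{AC})\|_\infty)\,D(\rho\|\sigma)\le D_{AB}(\rho\|\sigma)+D_{BC}(\rho\|\sigma),
\end{equation}
where $H(\sigma_{AC})$ is the relative deviation of $\sigma_{AC}$ from $\sigma_A\otimes\sigma_C$. For the second one, \cite[Theorem 7]{CLP} treats two disjoint regions, with a more complicated error term. Problem 3 of that paper asks for a better result.

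Most later progress concerns other quantities. Inequalities for genuine conditional expectations were obtained in \cite{BCR}, \cite{laracuente} and \cite{GR}, but the Petz map is not idempotent in general. A volume-independent factorization in terms of $D_X$ was recently given for Gibbs states of spin chains \cite{GGW}. The closest work to ours is \cite[Section 4.3]{LC}. There the method of \cite{CLP} is extended to an axiomatic class of recovery maps, and a finite-dimensional inequality for arbitrary covers is derived from a quadratic gap. To our knowledge, it was not known whether \eqref{eq:CLP} holds for $D^E$ with any uniform constant, with or without overlap.

The purpose of this paper is to settle both cases. With overlap the answer is negative, and we find the size of the failure. Among the states with $\sigma_{AC}=\sigma_A\otimes\sigma_C$ and $\sigma_A,\sigma_C\ge e^{-L}$, the best constant in
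\[
D(\rho\|\sigma)\le K\big(D^E_{AB}(\rho\|\sigma)+D^E_{BC}(\rho\|\sigma)\big)
\qquad\text{is}\qquad
K=\frac{L-\log L}{2\log2-1}+O(1)
\]
as $L\to\infty$, whereas the constant in \eqref{eq:CLP} is $1$. The leading term stays the same if we allow $\|H(\sigma_{AC})\|_\infty\le h$ for a fixed $h<1/2$, which is the whole range where \eqref{eq:CLP} is informative. Even the qualitative consequence of quasi-factorization fails: both recovery errors can tend to zero while $\rho$ and $\sigma$ become perfectly distinguishable. The smallest possible error in that situation has order $1/\log^2L$.

Without overlap the answer is positive. For any number of parties, and $h=\|H(\sigma)\|_\infty<1$, we prove
\[
\frac{1-h}{1+h}\,D(\rho\|\sigma)\le\sum_xD^E_x(\rho\|\sigma).
\]
This factor is optimal as the number of parties grows. For two parties it answers Problem 3 of \cite{CLP} with the error term $2h/(1+h)$, which is within a factor $2$ of the best function of $h$.

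The plan is the following. Section \ref{sec:prelim} fixes notation and states the results that we quote. Section \ref{sec:ov} deals with overlapping regions. We first show that Petz maps can simulate a family of random walks, and use this to construct two examples. We then match both examples by means of a triangle inequality for the relative entropy. Section \ref{sec:nonov} deals with disjoint regions, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite dimensional and logarithms are natural. States have full rank unless we say otherwise. For a state $\rho$ on $\mathcal H_\Lambda=\bigotimes_{x\in\Lambda}\mathcal H_x$, we write $\rho_X$ for its marginal on $X\subseteq\Lambda$. Operators on a subsystem are extended by the identity. Probability vectors, which may have zero entries, are identified with diagonal matrices. The trace norm is $\|\cdot\|_1$ and the operator norm is $\|\cdot\|_\infty$. We set
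\[
H(\sigma)=\Big(\bigotimes_{x}\sigma_x\Big)^{-1/2}\sigma\,\Big(\bigotimes_{x}\sigma_x\Big)^{-1/2}-\one .
\]
In $H(\sigma_{AC})$, the two parties are $A$ and $C$.

\subsection{Relative entropy}

For positive semidefinite $P,Q$ with $\operatorname{supp}P\subseteq\operatorname{supp}Q$, let
\[
D(P\|Q)=\tr[P(\log P-\log Q)-P+Q].
\]
On states this is the usual relative entropy. It is nonnegative, homogeneous of degree one, jointly convex, and monotone under quantum channels. States satisfy Pinsker's inequality $\|\rho-\sigma\|_1^2\le2D(\rho\|\sigma)$. We record three standard consequences of these facts and of the definition.

\begin{prop}\label{prop:basic}
The following properties hold.
\begin{enumerate}
\item \textbf{Filters.} If $V$ is invertible, then $D(VPV^*\|VQV^*)\le\|V\|_\infty^2D(P\|Q)$.
\item \textbf{Events.} If an outcome of a measurement has probability at least $p$ in $\rho$ and at most $q\le p$ in $\sigma$, then $D(\rho\|\sigma)\ge p(\log(p/q)-1)$.
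\item \textbf{Dominated continuity.} For fixed $C$, the function $D(\rho\|\omega)$ is continuous on the pairs of states, of any rank, with $\rho\le C\omega$.
\end{enumerate}
\end{prop}

\begin{proof}
For (1), assume $\|V\|_\infty=1$ by homogeneity. Apply the channel $P\mapsto VPV^*\oplus\tr[(\one-V^*V)P]$ and drop the nonnegative contribution of the second block.

For (2), measure and drop the other outcomes. If the actual probability in $\rho$ is $p'$, this gives the lower bound $p'(\log(p'/q)-1)$, which increases with $p'$ for $p'\ge q$.

For (3), we have $0\le\tr[\rho(\log(\omega+\eta)-\log\omega)]\le C\eta\dim\mathcal H$ for $\eta>0$. Thus $D$ is a uniform limit of continuous functions on this set.
\end{proof}

We shall also use Stahl's solution of the Bessis--Moussa--Villani conjecture.

\begin{theorem}[\cite{stahl}]\label{thm:stahl}
If $P$ is Hermitian and $Q\ge0$, there is a positive measure $m$ on $[0,\infty)$ such that $\tr e^{P-tQ}=\int e^{-ty}\,dm(y)$ for all $t\ge0$.
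\end{theorem}

\subsection{Conditional relative entropies}

Given $\sigma$ and $X\subseteq\Lambda$, discarding $X$ and applying the Petz recovery map gives the channel
\[
\E_X^*(\rho)=\sigma^{1/2}\,\sigma_{X^c}^{-1/2}\rho_{X^c}\,\sigma_{X^c}^{-1/2}\,\sigma^{1/2}.
\]
The two quantities introduced in \cite{CLP} are
\[
D_X(\rho\|\sigma)=D(\rho\|\sigma)-D(\rho_{X^c}\|\sigma_{X^c}),\qquad
D_X^E(\rho\|\sigma)=D(\rho\|\E_X^*(\rho)).
\]

We need two known inequalities. By \cite[Theorem 3]{CLP}, for a product state $\tau=\bigotimes_x\tau_x$ and any state $\rho$,
\begin{equation}\label{eq:shearer}
D(\rho\|\tau)\le\sum_xD(\rho\|\tau_x\otimes\rho_{x^c}).
\end{equation}
Next, for all bipartite states,
\begin{equation}\label{eq:super}
D(\rho_A\|\sigma_A)+D(\rho_C\|\sigma_C)\le D(\rho_{AC}\|\sigma_{AC})+\|H(\sigma_{AC})\|_\infty\|\rho_A-\sigma_A\|_1\|\rho_C-\sigma_C\|_1 .
\end{equation}
This is what Steps 1--4 in the proof of \cite[Theorem 1]{CLP2} give before Pinsker's inequality is applied.

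\section{Quasi-factorization for overlapping regions}\label{sec:ov}

In this section $\rho$ and $\sigma$ are states on $\mathcal H_A\otimes\mathcal H_B\otimes\mathcal H_C$, and
\[
R(\rho\|\sigma)=D^E_{AB}(\rho\|\sigma)+D^E_{BC}(\rho\|\sigma),\qquad\gamma=2\log2-1=0.386\ldots
\]
So $R$ adds the errors made in rebuilding $\rho$ from $C$ alone and from $A$ alone.

\begin{definition}
Let $\mathcal F(h,L)$ be the set of tripartite states $\sigma$, in all dimensions, such that
\[
\|H(\sigma_{AC})\|_\infty\le h,\qquad\sigma_A\ge e^{-L}\one,\qquad\sigma_C\ge e^{-L}\one .
\]
We denote by $K(h,L)$ and $T(h,L)$ the least constants for which
\[
D(\rho\|\sigma)\le K(h,L)\,R(\rho\|\sigma),\qquad\|\rho-\sigma\|_1^2\le T(h,L)\,R(\rho\|\sigma)
\]
hold for every $\sigma\in\mathcal F(h,L)$ and every $\rho$.
\end{definition}

No condition is placed on the dimension of $B$ or on the least eigenvalue of $\sigma$ itself.

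\begin{theorem}[Optimal constants with overlap]\label{thm:main}
Let $0\le h<1/2$ and $L\ge4$. There are a universal constant $c>0$ and a constant $C_h$, depending only on $h$, such that
\begin{align}
L-\log L-5&\le\gamma K(0,L)\le L-\log L+34,\label{eq:K0}\\
L-\log L-5&\le\gamma K(h,L)\le L+C_h\log^2L,\label{eq:Kh}\\
c\log^2L&\le T(h,L)\le C_h\log^2L.\label{eq:T}
\end{align}
\end{theorem}

In particular, there is no inequality $(1-\xi(\sigma))D(\rho\|\sigma)\le R(\rho\|\sigma)$ in which $\xi$ vanishes, or merely stays bounded away from $1$, on the states with product marginal on $AC$. We prove the lower bounds first.

\subsection{Petz recovery as a random walk}

Let $\mu$ be a strictly positive probability vector on a finite set $S$. Let $\mathcal X$ be a partition of $S\times S$ into classes of at most $b$ elements, each invariant under the swap $(a,c)\mapsto(c,a)$. Write $\pi(x)=(\mu\otimes\mu)(x)$ for $x\in\mathcal X$.

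Consider the following step of a random walk on $\mathcal X$. From the class $x$, draw $(a,c)$ from $\mu\otimes\mu$ conditioned on $x$. Replace $a$ by an independent sample from $\mu$, and move to the class of the new pair. If the initial law is $p$, we denote the final law by $\M p$.

\begin{lemma}\label{lem:walk}
For every probability vector $p$ on $\mathcal X$, there is a sequence of pairs of full-rank states $\rho,\sigma$ on $\C^S\otimes\C^b\otimes\C^S$, all with $\sigma_{AC}=\mu\otimes\mu$, along which
\[
D(\rho\|\sigma)\to D(p\|\pi),\qquad\|\rho-\sigma\|_1\to\|p-\pi\|_1,\qquad R(\rho\|\sigma)\to2D(p\|\M p).
\]
\end{lemma}

\begin{proof}
The new sample may coincide with the old one, so $\M p\ge(\min\mu)\,p$. Hence the three limits are continuous in $p$, and we may assume that $p$ is strictly positive.

Give the elements of each class distinct labels $j(a,c)\in\{1,\dots,b\}$. Define orthonormal vectors, and for each probability vector $q$ a possibly singular state, by
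\[
|\psi_x\rangle=\sum_{(a,c)\in x}\sqrt{\frac{\mu(a)\mu(c)}{\pi(x)}}\;|a,\,j(a,c),\,c\rangle,\qquad
\widehat q=\sum_xq(x)|\psi_x\rangle\langle\psi_x| .
\]
Since the labels are distinct, $\tr_B|\psi_x\rangle\langle\psi_x|$ is diagonal and equals $\mu\otimes\mu$ conditioned on $x$. Therefore $\widehat\pi_{AC}=\mu\otimes\mu$. Also $\widehat p_C=\nu$, where $\nu>0$ is the law of $c$ in a step of the walk started from $p$.

The operator $g=\mu^{-1/2}\nu\mu^{-1/2}$ on $C$ is diagonal, and the classes are disjoint. So $\langle\psi_x|g|\psi_y\rangle=\delta_{xy}(\mu\otimes\nu)(x)/\pi(x)$, and
\begin{equation}\label{eq:petzwalk}
\widehat\pi^{1/2}g\,\widehat\pi^{1/2}=\sum_x(\mu\otimes\nu)(x)|\psi_x\rangle\langle\psi_x|=\widehat{\M p}.
\end{equation}
By swap invariance, recovery from $A$ gives the same state.

It remains to pass to full rank. Let $f>0$ act as $p(x)/\pi(x)$ on each $\psi_x$ and as the identity on their orthogonal complement. Put
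\[
\sigma^\varepsilon=(1-\varepsilon)\widehat\pi+\varepsilon\,\mu\otimes\frac{\one_B}{b}\otimes\mu,\qquad
\rho^\varepsilon=\frac{(\sigma^\varepsilon)^{1/2}f(\sigma^\varepsilon)^{1/2}}{\tr[\sigma^\varepsilon f]} .
\]
Then $\sigma^\varepsilon_{AC}=\mu\otimes\mu$. As $\varepsilon\to0$ we have $\sigma^\varepsilon\to\widehat\pi$ and $\rho^\varepsilon\to\widehat p$, and hence $g^\varepsilon:=\mu^{-1/2}\rho^\varepsilon_C\mu^{-1/2}\to g>0$. The state recovered from $C$ is $(\sigma^\varepsilon)^{1/2}g^\varepsilon(\sigma^\varepsilon)^{1/2}$, which tends to $\widehat{\M p}$ by \eqref{eq:petzwalk}. For small $\varepsilon$ it dominates a fixed positive multiple of $\sigma^\varepsilon$, which in turn dominates a fixed positive multiple of $\rho^\varepsilon$. The same is true for $A$. Proposition \ref{prop:basic}(3) now gives the limits.
\end{proof}

The walk forgets which element of the class it came from, because the state $\psi_x$ is pure. This is why $\M$ need not be idempotent.

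\subsection{Two examples}

In the first example each recovery removes half of the deviation from equilibrium. This costs a bounded amount of relative entropy, however unlikely the deviation is.

\begin{prop}\label{prop:ex1}
Let $\theta$ be any state with least eigenvalue $e^{-L}$, where $L\ge4$. Then
\[
\sup\frac{D(\rho\|\sigma)}{R(\rho\|\sigma)}\ge\frac{L-\log L-5}{\gamma},
\]
where the supremum is over $\rho\ne\sigma$ with $\dim\mathcal H_B=2$ and $\sigma_{AC}=\theta\otimes\theta$.
\end{prop}

\begin{proof}
Let $\mu$ be the spectrum of $\theta$, with $\mu(a_0)=e^{-L}$. Take the unordered pairs as classes, so that $b=2$. For a law $\nu$ on $S$, let $p_\nu$ be the law of the class of $(a,c)$ under $\mu\otimes\nu$. Under $\mu\otimes\mu$, the two orderings of a pair are equally likely. Thus a step started from $p_\nu$ keeps a coordinate with law $(\mu+\nu)/2$, and
\[
\M p_\nu=p_{(\mu+\nu)/2}=\tfrac12(p_\nu+\pi).
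\]
Set $q_\eta=(1-\eta)\pi+\eta\,p_{\delta_{a_0}}$, so that $\M q_\eta=q_{\eta/2}$. These two laws are images of two coins under the same channel. Since $\frac{1-\eta}{1-\eta/2}\le1-\frac\eta2$, we get
\[
2D(q_\eta\|q_{\eta/2})\le2\eta\log2+2(1-\eta)\log\frac{1-\eta}{1-\eta/2}\le\eta(\gamma+\eta).
\]
The event that the pair contains $a_0$ has probability at least $\eta$ under $q_\eta$ and at most $2e^{-L}$ under $\pi$. For $\eta=1/L$, Proposition \ref{prop:basic}(2) gives $D(q_\eta\|\pi)\ge\eta(L-\log L-2)$. By Lemma \ref{lem:walk}, $\gamma$ times the supremum is at least
\[
\frac{L-\log L-2}{1+1/(\gamma L)}\ge L-\log L-2-\frac1\gamma\ge L-\log L-5.\qedhere
\]
\end{proof}

\begin{remark}
If $\theta$ is a qubit state, the constant diverges on three qubits. By \eqref{eq:CLP}, the ratio $(D_{AB}+D_{BC})/(D^E_{AB}+D^E_{BC})$ is then unbounded as well. If $\theta=\one/d$, the marginal $\sigma_{AC}$ is maximally mixed and the constant grows as $(\log d)/\gamma$.
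\end{remark}

In the second example the walk descends a long ladder almost deterministically. A law spread smoothly over the rungs hardly changes in one step, an effect familiar from embezzling states \cite{vDH}.

\begin{prop}\label{prop:ex2}
For every $n\ge10$ there are states $\rho,\sigma$ on $\C^{n+1}\otimes\C^3\otimes\C^{n+1}$, with $\sigma\in\mathcal F(0,4^n)$, such that
\[
\|\rho-\sigma\|_1\ge2-\frac5{n^2},\qquad R(\rho\|\sigma)\le\frac{225}{n^2}.
\]
\end{prop}

\begin{proof}
Let $S=\{0,\dots,n\}$ and $\epsilon=n^{-2}$. Define
\[
\mu(k)=\epsilon^{3^k}\quad(1\le k\le n-1),\qquad\mu(n)=\mu(n-1)^2,
\]
and give the remaining mass to $0$. Then $\mu(0)\ge1-\epsilon$ and $\log(1/\min\mu)=4\cdot3^{n-1}\log n\le4^n$. Take the classes
\[
x_1=\{(1,0),(0,1)\},\qquad x_k=\{(k,0),(0,k),(k-1,k-1)\}\quad(2\le k\le n),
\]
and group the other elements of $S\times S$ into unordered pairs.

For $2\le k\le n-1$ we have $\mu(k)=\mu(k-1)^3$, so $(k-1,k-1)$ has conditional probability at least $1-\epsilon$ in $x_k$. The new sample is $0$ with probability at least $1-\epsilon$. Hence the walk moves from $x_k$ to $x_{k-1}$ with probability at least $(1-\epsilon)^2$. Each element of $x_n$ has conditional probability at least $\mu(0)/3$. So from $x_n$ the walk moves to each of $x_n$ and $x_{n-1}$ with probability at least $\mu(0)^2/3\ge1/4$.

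For $1\le k\le n$ put $s_k=\min\{k,n+1-k\}$, and let
\[
p(x_k)=p_k=\frac{s_k^2}{\Sigma},\qquad\Sigma=\sum_{k=1}^ns_k^2\ge\int_0^n\min\{y,n-y\}^2dy=\frac{n^3}{12}.
\]
The transition estimates imply
\[
D(p\|\M p)\le-2\log(1-\epsilon)+\sum_{k=1}^{n-1}p_k\log\frac{p_k}{p_{k+1}}+(p_{n-1}+p_n)\log4 .
\]
Using $\log y\le y-1$, $|s_k-s_{k+1}|\le1$ and $s_k\le2s_{k+1}$, we obtain
\[
p_k\log\frac{p_k}{p_{k+1}}\le p_k-p_{k+1}+\frac{(p_k-p_{k+1})^2}{p_{k+1}}\le p_k-p_{k+1}+\frac9\Sigma .
\]
The differences add up to $p_1-p_n=0$, and $(p_{n-1}+p_n)\log4\le7/\Sigma$. Therefore
\[
D(p\|\M p)\le3\epsilon+\frac{9n}{\Sigma}\le\frac{111}{n^2}.
\]
Finally, the class $\{(0,0)\}$ has mass $0$ under $p$ and at least $1-2\epsilon$ under $\pi$, so $\|p-\pi\|_1\ge2-4\epsilon$. Lemma \ref{lem:walk} concludes the proof.
\end{proof}

Since $\mathcal F(0,L)\subseteq\mathcal F(h,L)$, Proposition \ref{prop:ex1} proves the lower bounds in \eqref{eq:K0} and \eqref{eq:Kh}. Proposition \ref{prop:ex2} with $n=\lfloor\log_4L\rfloor$ proves the lower bound in \eqref{eq:T} for $L\ge4^{10}$. For smaller $L$ it is enough to decrease $c$, because $T(h,L)\ge T(0,4)>0$.

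\subsection{A triangle inequality for the relative entropy}

If $\omega\le e^\ell\sigma$, then $D(\rho\|\sigma)\le D(\rho\|\omega)+\ell$. Triangle inequalities of this type were applied to recovery maps by Sutter and Renner \cite{SR}. We need one whose remainder vanishes with $D(\omega\|\sigma)$. The first step of the proof is the variational formula for the log-Euclidean Rényi divergence \cite{MO}. Theorem \ref{thm:stahl} then reduces the rest to a scalar estimate.

\begin{lemma}\label{lem:triangle}
Let $\rho,\omega,\sigma$ be states with $\omega\le e^\ell\sigma$, where $\ell>0$. For every $u>0$,
\[
D(\rho\|\omega)\ge\frac{u}{\ell+u}D(\rho\|\sigma)-\log\Big(1+\frac{e^u-1}{\ell}D(\omega\|\sigma)\Big).
\]
\end{lemma}

\begin{proof}
Put $s=u/\ell$, $J=\log\omega-\log\sigma$ and $F(t)=\tr e^{\log\sigma+tJ}$. The relative entropy of $\rho$ with respect to the state $e^{\log\omega+sJ}/F(1+s)$ is nonnegative, and $\tr[\rho J]=D(\rho\|\sigma)-D(\rho\|\omega)$. Hence
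\begin{equation}\label{eq:var}
sD(\rho\|\sigma)\le(1+s)D(\rho\|\omega)+\log F(1+s).
\end{equation}

Operator monotonicity of the logarithm gives $J\le\ell$. By Theorem \ref{thm:stahl} with $Q=\ell-J$, there is a positive measure $m$ on $(-\infty,\ell]$ such that $F(t)=\int e^{tv}dm(v)$ for $t\ge0$. Consider the functions
\begin{align*}
f_s(v)&=e^{(1+s)v}-1-(1+s)(e^v-1)=s(1+s)\int_0^v(e^v-e^y)e^{sy}\,dy,\\
g(v)&=ve^v-e^v+1=\int_0^v(e^v-e^y)\,dy .
\end{align*}
Since $F(0)=F(1)=1$ and $F'(1)=\tr[\omega J]$, we have
\[
\int f_s\,dm=F(1+s)-1,\qquad\int g\,dm=D(\omega\|\sigma).
\]

We claim that $f_s(v)\le s(1+s)\frac{e^u-1}{u}\,g(v)$ for $v\le\ell$. For $v\le0$ this follows from $e^{sy}\le1$ on $[v,0]$. For $0<v\le\ell$, the factor $e^v-e^y$ decreases in $y$ and $e^{sy}$ increases. Chebyshev's integral inequality then allows us to replace $e^{sy}$ by its mean over $[0,v]$, which is $\frac{e^{sv}-1}{sv}\le\frac{e^u-1}{u}$. This proves the claim.

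Integrating it and writing $z=\frac{e^u-1}{\ell}D(\omega\|\sigma)$, we find
\[
F(1+s)\le1+(1+s)z\le(1+z)^{1+s}.
\]
Insert this in \eqref{eq:var} and divide by $1+s$.
\end{proof}

\subsection{The matching upper bounds}

Fix $\sigma\in\mathcal F(h,L)$ and $\rho\ne\sigma$. We abbreviate
\[
D=D(\rho\|\sigma),\qquad R=R(\rho\|\sigma),\qquad t=\|\rho-\sigma\|_1,\qquad\delta=1-2h .
\]
The states $\omega_1=\E^*_{BC}(\rho)$ and $\omega_2=\E^*_{AB}(\rho)$ are the images of $\rho_A$ and $\rho_C$ under channels that send $\sigma_A$ and $\sigma_C$ to $\sigma$. Monotonicity, \eqref{eq:super} and Pinsker's inequality give
\begin{equation}\label{eq:contr}
D(\omega_1\|\sigma)+D(\omega_2\|\sigma)\le D+ht^2\le(2-\delta)D .
\end{equation}
Call $\ell>0$ \textit{admissible} if $\rho_A\le e^\ell\sigma_A$ and $\rho_C\le e^\ell\sigma_C$. The value $\ell=L$ is always admissible. For admissible $\ell$ we have $\omega_i\le e^\ell\sigma$. Adding the two instances of Lemma \ref{lem:triangle} and using concavity of the logarithm, we obtain
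\begin{equation}\label{eq:master}
R\ge\frac{2u}{\ell+u}D-2\log\Big(1+\frac{(e^u-1)(D+ht^2)}{2\ell}\Big)\qquad(u>0).
\end{equation}
The rest of the proof of Theorem \ref{thm:main} has four steps. The first gives the right order, and the others refine it.

\begin{step}\label{step:1}
$D\le16LR/\delta^2$.
\end{step}

\begin{proof}
Take $\ell=L$ and $0<u\le1$ in \eqref{eq:master}. We have $\frac{L}{L+u}\ge1-u$, $e^u-1\le u+u^2$ and $\log(1+z)\le z$. Together with \eqref{eq:contr}, these give
\[
LR\ge\big(2u-2u^2-(2-\delta)(u+u^2)\big)D\ge(\delta u-4u^2)D .
\]
Choose $u=\delta/8$.
\end{proof}

\begin{step}\label{step:2}
Let $k=\lceil\frac2\delta\log\frac{32L}{\delta^2}\rceil$. Then $t^2\le(k+1)^2R$. This proves the upper bound in \eqref{eq:T}.
\end{step}

\begin{proof}
Let $\Phi=\frac12(\E^*_{AB}+\E^*_{BC})$. Inequality \eqref{eq:contr} holds for every input state, so by convexity $D(\Phi^k(\rho)\|\sigma)\le(1-\delta/2)^kD$. Step \ref{step:1} and Pinsker's inequality then give $\|\Phi^k(\rho)-\sigma\|_1\le\sqrt R$. They need not be used for a single step, where Pinsker's inequality alone gives
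\[
\|\rho-\Phi(\rho)\|_1\le\tfrac12\sqrt{2D(\rho\|\omega_1)}+\tfrac12\sqrt{2D(\rho\|\omega_2)}\le\sqrt R .
\]
As $\Phi$ contracts the trace distance, $\|\rho-\Phi^k(\rho)\|_1\le k\sqrt R$. The triangle inequality finishes the proof.
\end{proof}

\begin{step}\label{step:3}
$\gamma D\le\big(L+16/\delta^2+h(k+1)^2\big)R$. This proves the upper bound in \eqref{eq:Kh}.
\end{step}

\begin{proof}
Take $u=\log2$. Since $2u^2<1$, every $\ell>0$ satisfies
\begin{equation}\label{eq:u}
\frac{2u\ell}{\ell+u}\ge2u-\frac{2u^2}{\ell}\ge\gamma+1-\frac1\ell .
\end{equation}
So \eqref{eq:master} with $\ell=L$ yields $\gamma D\le LR+D/L+ht^2$. Now apply Steps \ref{step:1} and \ref{step:2}.
\end{proof}

\begin{step}\label{step:4}
If $h=0$, then $\gamma D\le(L-\log L+34)R$. This proves the upper bound in \eqref{eq:K0}.
\end{step}

\begin{proof}
Let $\ell$ be the least admissible number in $[L/2,L]$, and put $z=D/(2\ell)$. We use the elementary bound $\log(1+z)\le z(1-\frac14\min\{z,1\})$. With $u=\log2$, inequalities \eqref{eq:master} and \eqref{eq:u} and Step \ref{step:1} give
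\begin{equation}\label{eq:second}
\big(\gamma+\tfrac14\min\{z,1\}\big)D\le\ell R+D/\ell\le(\ell+32)R .
\end{equation}
If $\ell=L/2$ we are done, because $L/2\le L-\log L$.

Otherwise one of $e^\ell\sigma_A-\rho_A$ and $e^\ell\sigma_C-\rho_C$ is singular. A unit vector in its kernel defines an outcome with some probability $q\ge e^{-L}$ in $\sigma$, and probability $e^\ell q$ in $\rho$. Write $r=L-\ell\ge0$. Proposition \ref{prop:basic}(2) gives $D\ge e^{-r}(\ell-1)$, and hence $z\ge e^{-r}/4$, since $\ell\ge2$. As $16\gamma+1<8$, we deduce from \eqref{eq:second} that
\[
\frac{\gamma D}{R}\le(\ell+32)\Big(1-\frac{e^{-r}}8\Big)\le L+32-r-\frac{Le^{-r}}{16}\le L+31-\log\frac{L}{16}.
\]
The last inequality is $y\ge1+\log y$ for $y=Le^{-r}/16$. Since $\log16<3$, the claim follows.
\end{proof}

\begin{remark}
The upper bounds hold for any two recovery channels that send $\sigma_A$ and $\sigma_C$ to $\sigma$. Lemma \ref{lem:walk} holds with the same proof for every rotated Petz map, and for averages of these maps, because the rotations cancel in \eqref{eq:petzwalk}. So Theorem \ref{thm:main} is true for all those maps, and rotating or averaging does not remove the obstruction.
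\end{remark}

\subsection{Commuting Gibbs states}

The examples show that the marginal on $AC$ does not carry enough information. For commuting interactions, the marginal on slightly larger regions does. Suppose that $\sigma\propto\exp(-\sum_Y\phi_Y)$, with pairwise commuting Hermitian terms $\phi_Y$ supported on $Y\subseteq\Lambda$. Let $X^+$ be the union of $X$ and the supports of the nonzero terms that meet $X$.

\begin{prop}\label{prop:gibbs}
For such a state, let $A,B,C$ be a partition of $\Lambda$ with $A^+\cap C^+=\emptyset$. Then, for every $\rho$,
\[
(1-2\|H(\sigma_{A^+C^+})\|_\infty)\,D(\rho\|\sigma)\le R(\rho\|\sigma).
\]
\end{prop}

\begin{proof}
Let $X=\Lambda\setminus C^+$. Write $\sigma=PQ$, where $P$ is the exponential of the terms that meet $X$, and $Q$ is supported on $X^c$ and commutes with $P$. No term of $P$ meets $C$. The state $\omega=\E^*_{AB}(\rho)$ equals $\sigma^{1/2}g\sigma^{1/2}$ with $g$ supported on $C$. Hence $\omega=PQ'$, where $Q'=Q^{1/2}gQ^{1/2}$ is again supported on $X^c$ and commutes with $P$. Both $Q$ and $Q'$ commute with $\tr_XP$, and so
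\[
\log\omega-\log\omega_{X^c}=\log P-\log\tr_XP=\log\sigma-\log\sigma_{X^c}.
\]
It follows that $D_X(\rho\|\sigma)=D_X(\rho\|\omega)\le D(\rho\|\omega)=D^E_{AB}(\rho\|\sigma)$. Exchange $A$ and $C$, add the two bounds, and apply \eqref{eq:CLP} with outer regions $A^+$ and $C^+$.
\end{proof}

\section{Quasi-factorization for non-overlapping regions}\label{sec:nonov}

We now condition on each of $n\ge2$ disjoint parties that make up the whole system. Here neither the dimension nor the least eigenvalues of the marginals enter. For $0\le h<1$, let $c_n(h)$ be the largest constant such that
\[
c_n(h)\,D(\rho\|\sigma)\le\sum_{x=1}^nD_x^E(\rho\|\sigma)
\]
for all $n$-partite states $\rho,\sigma$, in all dimensions, with $\|H(\sigma)\|_\infty\le h$.

\begin{theorem}[Quasi-factorization without overlap]\label{thm:nonov}
Suppose that $\alpha\tau\le\sigma\le\beta\tau$ for a product state $\tau$ and constants $0<\alpha\le\beta$. Then, for every $\rho$,
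\begin{equation}\label{eq:HS}
\frac\alpha\beta\,D(\rho\|\sigma)\le\sum_{x=1}^nD^E_x(\rho\|\sigma).
\end{equation}
Moreover, for every $n\ge2$ and $0\le h<1$,
\begin{equation}\label{eq:cn}
\frac{1-h}{1+h}\le c_n(h)\le\frac{1-h}{1+(1-2/n)h}.
\end{equation}
\end{theorem}

The proof of \eqref{eq:HS} is a change of measure in the manner of Holley and Stroock \cite{HS}. The use of Proposition \ref{prop:basic}(1) for this purpose is due to Junge, LaRacuente and Rouzé \cite{JLR}. The point here is that one filter turns all $n$ recovered states into products at the same time, although $\sigma$ need not commute with $\tau$.

\begin{proof}[Proof of \eqref{eq:HS}]
Let $V=\sigma^{1/2}\tau^{-1/2}$. Then $\sigma=V\tau V^*$ and $\alpha\le V^*V\le\beta$. Put $P=V^{-1}\rho(V^{-1})^*$ and $r=\tr P$. We have $\E_x^*(\rho)=\sigma^{1/2}g\sigma^{1/2}$ for some $g>0$ supported on $x^c$. Therefore
\[
\E_x^*(\rho)=V(\tau_x\otimes Q)V^*,\qquad Q=\tau_{x^c}^{1/2}g\,\tau_{x^c}^{1/2}.
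\]
Proposition \ref{prop:basic}(1), applied to $V^{-1}$, gives
\[
\frac1\alpha D_x^E(\rho\|\sigma)\ge D(P\|\tau_x\otimes Q)=D(P\|\tau_x\otimes P_{x^c})+D(P_{x^c}\|Q).
\]
Drop the last term and sum over $x$. By \eqref{eq:shearer} for the state $P/r$, and then Proposition \ref{prop:basic}(1) for $V$,
\[
\frac1\alpha\sum_xD_x^E(\rho\|\sigma)\ge D(P\|r\tau)\ge\frac1\beta D(\rho\|r\sigma).
\]
Finally, $D(\rho\|r\sigma)=D(\rho\|\sigma)+r-1-\log r\ge D(\rho\|\sigma)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:cn}]
The lower bound is \eqref{eq:HS} with $\tau=\bigotimes_x\sigma_x$, $\alpha=1-h$ and $\beta=1+h$.

For the upper bound, give each party two qubits. Let $N_x=|1\rangle\langle1|$ act on the first qubit of $x$, let $N=\sum_xN_x$, and let $Z_x=\operatorname{diag}(1,-1)$ act on the second qubit of $x$. On the first qubits, consider $|W\rangle=n^{-1/2}\sum_x|0\cdots1_x\cdots0\rangle$. For $0<p\le1/2$ define
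\[
G=\one+h\,(2|W\rangle\langle W|-\one)\otimes Z_1\cdots Z_n,\qquad
\tau_x=\operatorname{diag}(1-p,p)\otimes\frac\one2,\qquad\sigma=G\tau,
\]
where $\tau=\bigotimes_x\tau_x$. The state $\tau$ is a function of $N$, so it commutes with $G$. Since $\tr Z_x=0$, the operator $\sigma$ is a state with $\sigma_{x^c}=\tau_{x^c}$ for every $x$. Hence $H(\sigma)=G-\one$ has norm $h$, and
\[
\E_x^*(\rho)=G^{1/2}(\tau_x\otimes\rho_{x^c})G^{1/2}.
\]

Fix a full-rank state $\rho$, and write $\asymp$ for two-sided operator bounds with positive constants independent of $p$. Let $\Pi_x$ be the projection onto the kernel of $G^{1/2}(\one-N_x)G^{1/2}$. From $\tau_x\otimes\rho_{x^c}\asymp\one-N_x+p\one$ we get
\[
\E_x^*(\rho)\asymp G^{1/2}(\one-N_x)G^{1/2}+pG\asymp\one-\Pi_x+p\Pi_x .
\]
By operator monotonicity, $\log\E_x^*(\rho)=\Pi_x\log p+O(1)$. Also $\log\sigma=N\log p+O(1)$. Divide the inequality defining $c_n(h)$ by $\log(1/p)$ and let $p\to0$. This gives
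\[
c_n(h)\tr[\rho N]\le\sum_x\tr[\rho\,\Pi_x].
\]
By continuity the same holds for the pure state $\psi=W\otimes|0\cdots0\rangle$, which satisfies $N\psi=\psi$.

The span of the vectors $e_x=|0\cdots1_x\cdots0\rangle\otimes|0\cdots0\rangle$ is invariant under $G$ and under every $N_x$. On this span, $G$ has eigenvalue $1+h$ on $\psi$ and $1-h$ on its complement, and $\Pi_x$ projects onto $G^{-1/2}e_x$. Thus
\[
\langle\psi|\Pi_x|\psi\rangle=\frac{|\langle\psi|G^{-1/2}|e_x\rangle|^2}{\langle e_x|G^{-1}|e_x\rangle}
=\frac{\frac1{n(1+h)}}{\frac1{n(1+h)}+\frac{n-1}{n(1-h)}}=\frac{1-h}{n+(n-2)h}.
\]
Summing over $x$ proves the upper bound.
\end{proof}

\begin{remark}
For two parties, the best error term $1-c_2(h)$ lies between $h$ and $2h/(1+h)$. The error term of \cite[Theorem 7]{CLP} cannot be bounded in terms of $h$. Indeed, it dominates an average of $\|\sigma_B^{-z}\sigma^z\sigma_A^{-z}-\one\|_\infty$ over the line $\operatorname{Re}z=1/2$. In the example above with $n=2$, we have $\sigma_B^{-z}\sigma^z\sigma_A^{-z}=\sigma_A^zG^z\sigma_A^{-z}$. One off-diagonal entry of this operator has modulus
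\[
\frac12\big|(1+h)^z-(1-h)^z\big|\sqrt{\frac{1-p}{p}}\ge\frac h2\sqrt{\frac{1-p}{p}},
\]
which diverges as $p\to0$ for every $h>0$. In contrast, \eqref{eq:HS} gives a positive constant for every full-rank $\sigma$.
\end{remark}

\section{Conclusions}\label{sec:concl}

For disjoint regions, the conditional relative entropy by expectations satisfies a dimension-free quasi-factorization, and we have found the best factor valid for all numbers of parties. For overlapping regions, independence of the outer parties is not enough. In the worst case the constant grows as the logarithm of the inverse least eigenvalue of their marginals, and we have computed it up to an additive constant. Controlling the squared trace distance costs the square of an iterated logarithm. Some questions remain.

Theorem \ref{thm:nonov} does not identify the constant when the number of parties is fixed.

\begin{problem}
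Determine $c_n(h)$, and in particular $c_2(h)$.
\end{problem}

In Theorem \ref{thm:main}, the second-order term is known only for $h=0$, and $T(h,L)$ is known only up to a constant factor.

\begin{problem}
Is $\gamma K(h,L)=L-\log L+O_h(1)$ for $0<h<1/2$? Does $T(0,L)/\log^2L$ converge?
\end{problem}

Finally, the examples of Section \ref{sec:ov} are limits in which $\sigma$ becomes singular, and Proposition \ref{prop:gibbs} covers only commuting interactions.

\begin{problem}
Can the ratio $D(\rho\|\sigma)/R(\rho\|\sigma)$ diverge with the volume, while $\|H(\sigma_{AC})\|_\infty\to0$, for Gibbs states of bounded finite-range interactions at a fixed temperature?
\end{problem}

\end{document}
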